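# ON FRITZ JOHN AND KKT CONDITIONS OF QUASIDIFFERENTIABLE OPTIMIZATION WITH CONSTRAINT VIOLATIONS AS MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\bar x$ be a local minimizer of a problem in $R^n$ with finitely many equality and inequality constraints, whose data are continuous near $\bar x$ and uniformly quasidifferentiable at $\bar x$. Suppose that the Demyanov sum of the objective at $\bar x$ does not contain zero. We prove that a continuum of points with smaller objective values issues from $\bar x$, and that the vector of constraint violations at each of these points is exactly the constraint part of a Fritz John multiplier at $\bar x$. Neither Lipschitz continuity nor upper semi-continuity of Demyanov sums is assumed. This weakens the hypotheses and strengthens the conclusion of a theorem of Xia, Song and Zhang (2005). A version for sublinear upper approximations in normed spaces, KKT conditions and a multi-objective version are also given.

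**AMS Subject Classification:** 49J52, 90C26, 90C30, 90C46

**Key Words:** quasidifferentiable functions, Demyanov sum, enhanced Fritz John conditions, constraint qualification, continua of fixed points

## 1. Introduction

Gao [9] used the Demyanov difference to obtain multipliers that do not depend on a choice of supergradients. Xia, Song and Zhang [16, Theorem 2.3] proved such a Fritz John rule for continuous quasidifferentiable data whose Demyanov sums are upper semi-continuous at the minimizer. For Lipschitz data this semi-continuity is unnecessary, by the Michel–Penot rule of Ioffe [12]; see also Halkin [10] and Ye [17] for data that are merely differentiable. Dolgopolik [8] obtained KKT conditions in terms of individual elements of quasidifferentials, under a qualification of Mangasarian–Fromovitz type.

The enhanced Fritz John conditions add a sequence of better, infeasible points that violate every constraint with a nonzero multiplier. They are due to Hestenes [11] and Bertsekas and Ozdaglar [3] for smooth data. See Bertsekas et al [4] for convex data, Ye and Zhang [18] and Luo [13] for Lipschitz data, and Andreani et al [1], [2] for the associated qualifications. In the sharpest of these conditions the violations are *asymptotically* proportional to the multipliers. In linear programming the quadratic penalty gives exact proportionality, see Mangasarian [14].

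We show that an exact relation holds for nonconvex and nonsmooth problems. Suppose that the data are continuous near a local minimizer $\bar x$ and uniformly quasidifferentiable at $\bar x$, and exclude the trivial case $0\in\partial^+f_0(\bar x)$. Then the multipliers at $\bar x$ of the constraints $f_i\le0$ and $h_j=0$ can be taken to be
$$\lambda_i=\max\{f_i(x),0\},\qquad \mu_j=h_j(x),$$
for every $x\ne\bar x$ in a continuum on which $f_0(x)\le f_0(\bar x)-c\|x-\bar x\|$, $c>0$. The inclusion holds for the Demyanov sum of the Lagrangian, which is contained in the set used in [16]. We have not found this statement in the literature even for smooth nonconvex data. It can reject points at which the asymptotic conditions hold (Example 4.1). Our sets are convex, and we do not claim to recover the rules stated with limiting subdifferentials.

Section 2 contains the main theorem and a version for sublinear upper approximations. Section 3 compares the assumptions with those of [16] and shows that several features of the theorem cannot be improved. Sections 4 and 5 treat KKT conditions and multi-objective problems.

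## 2. Fritz John Necessary Conditions

We write $s_+=\max\{s,0\}$, componentwise for vectors. The support function of $U$ is $\delta^*(\cdot\,|\,U)$, and $B_E$ is the closed unit ball of a Euclidean space $E$. A *DS function* on $E$ is a difference of two finite sublinear functions. It is Lipschitz and positively homogeneous. For such a function put
$$\varphi^\circ(d)=\sup_{y\in E}\,[\varphi(y+d)-\varphi(y)],$$
so that $\varphi\le\varphi^\circ$.

A function $f$ is quasidifferentiable (q.d.) at $x$ if $f'(x;\cdot)$ exists and is DS, that is,
$$f'(x;\cdot)=\delta^*(\cdot\,|\,\underline\partial f(x))-\delta^*(\cdot\,|-\overline\partial f(x))$$
for nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$. It is *uniformly q.d.* at $x$ if, moreover, $f(x+d)=f(x)+f'(x;d)+o(\|d\|)$. The Demyanov sum is
$$\partial^+f(x)=\operatorname{clco}\{\nabla\delta^*(y\,|\,\underline\partial f(x))-\nabla\delta^*(y\,|-\overline\partial f(x))\mid y\in Y\},$$
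where $Y$ is a set of full measure on which both gradients exist.

The following known formula (cf. [7]) identifies $\partial^+f(x)$ with the Michel–Penot subdifferential.

**Lemma 2.1.** *If $f$ is q.d. at $x$ and $\varphi=f'(x;\cdot)$, then $\delta^*(\cdot\,|\,\partial^+f(x))=\varphi^\circ$. Consequently $\partial^+(sf)(x)=s\,\partial^+f(x)$ for $s\in R$, and $\partial^+(f+g)(x)\subseteq\partial^+f(x)+\partial^+g(x)$ if $g$ is q.d. at $x$.*

*Proof.* For $y\in Y$, homogeneity gives
$$\langle\nabla\varphi(y),d\rangle=\lim_{t\downarrow0}\,[\varphi(y/t+d)-\varphi(y/t)]\le\varphi^\circ(d).$$
Conversely, by Fubini's theorem, for almost every $y$ one has
$$\varphi(y+d)-\varphi(y)=\int_0^1\langle\nabla\varphi(y+sd),d\rangle\,ds\le\delta^*(d\,|\,\partial^+f(x)).$$
By continuity the inequality holds for all $y$. The two rules follow from $(-\varphi)^\circ(d)=\varphi^\circ(-d)$ and $(\varphi+\psi)^\circ\le\varphi^\circ+\psi^\circ$. □

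The problem to be studied is
$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\quad h_j(x)=0,\ j=1,\dots,p,$$
with $x\in R^n$. Our assumption at a feasible point $\bar x$ is the following.

**(H)** The functions $f_0,\dots,f_m,h_1,\dots,h_p$ are continuous near $\bar x$ and uniformly q.d. at $\bar x$.

The *violation vector* of $x$, and the Lagrangian for $\nu=(\lambda,\mu)\in R^m\times R^p$, are
$$v(x)=(f_1(x)_+,\dots,f_m(x)_+,h_1(x),\dots,h_p(x)),$$
$$L_{\lambda_0,\nu}=\lambda_0f_0+\sum_{i=1}^m\lambda_if_i+\sum_{j=1}^p\mu_jh_j .$$
In $\partial^+L_{\lambda_0,v(x)}(\bar x)$ the vector $v(x)$ is a constant vector of coefficients. A *continuum issuing from* $\bar x$ is a compact connected set $\Gamma$ containing $\bar x$ and at least one other point. We write $\Gamma^*=\Gamma\setminus\{\bar x\}$.

Fixed point arguments for multiplier rules go back at least to Halkin [10]. We need a parametric one.

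**Theorem 2.1.** (Browder [6]) *Let $B$ be a nonempty compact convex subset of a finite dimensional space, and let $T:[t_1,t_0]\times B\to B$ be continuous. Then $\{(t,y)\mid T(t,y)=y\}$ has a connected component meeting both $\{t_1\}\times B$ and $\{t_0\}\times B$.*

**Lemma 2.2.** *Let $B$ be as above and let $T:(0,t_0]\times B\to B$ be continuous. There is a compact connected set $C\subseteq[0,t_0]\times B$, meeting $\{0\}\times B$ and $\{t_0\}\times B$, such that $T(t,y)=y$ for all $(t,y)\in C$ with $t>0$.*

*Proof.* Theorem 2.1 with $t_1=t_0/k$, $k\ge2$, gives compact connected sets $C_k$. A subsequence converges in the Hausdorff metric. Its limit is compact and connected, and meets both ends. The fixed point equation passes to the limit wherever $t>0$. □

A *DS system* on $E$ is a finite, possibly empty, family $\Phi=(\varphi_l)_{l\in I}$ of DS functions. Its multipliers form the closed cone
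$$M(\Phi)=\{u\in R_+^I\mid \langle u,\Phi\rangle^\circ(d)\ge0\ \text{ for all } d\in E\}.$$
We call $\Phi$ *coercive* if $\Phi(y)_+\ne0$ for all $y\ne0$. Vectors indexed by a subset of $I$ are extended by zeros.

The next lemma finds an approximate copy of a coercive system inside any DS system, without creating new multipliers. It uses iterated directional derivatives, as does Nesterov [15], in the spirit of the facial reduction of Borwein and Wolkowicz [5] and of Federer's dimension reduction.

**Lemma 2.3.** *For every DS system $\Phi=(\varphi_l)_{l\in I}$ on $E$ there are a subspace $F\subseteq E$, a set $J\subseteq I$ and a coercive DS system $\Psi=(\psi_l)_{l\in J}$ on $F$ such that:*

*(1) $M(\Psi)\subseteq M(\Phi)$;*

*(2) for every $\delta>0$ there are $z\in E$ and $r>0$ such that, for all $y\in B_F$,*
$$\|r^{-1}\Phi_J(z+ry)-\Psi(y)\|<\delta,\qquad r^{-1}\varphi_l(z+ry)<-1\quad(l\in I\setminus J),$$
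*where $\Phi_J=(\varphi_l)_{l\in J}$.*

*Proof.* We use induction on $\dim E$. If $\Phi$ is coercive, in particular if $E=\{0\}$, take $F=E$, $J=I$, $\Psi=\Phi$, $z=0$ and $r=1$.

Otherwise choose a unit vector $e$ with $\Phi(e)\le0$. Put
$$I^1=\{l\mid\varphi_l(e)=0\},\qquad E^1=e^\perp,\qquad \varphi_l^1=\varphi_l'(e;\cdot)|_{E^1}\quad(l\in I^1).$$
Directional derivatives of finite convex functions are sublinear, so $\Phi^1=(\varphi^1_l)_{l\in I^1}$ is a DS system on $E^1$.

Let $u\in R^{I^1}_+$ and $\varphi=\sum_{l\in I^1}u_l\varphi_l$. Then $\varphi(e)=0$, and for $s\in R$ and small $\tau>0$,
$$\varphi(e+\tau(y+se))=(1+\tau s)\,\varphi\Big(e+\frac{\tau}{1+\tau s}\,y\Big).$$
Hence $\varphi'(e;y+se)=\varphi'(e;y)$. Let $d\in E$, and let $d^1$ be its orthogonal projection onto $E^1$. For $y\in E^1$ we obtain
$$\varphi'(e;y+d^1)-\varphi'(e;y)=\lim_{\tau\downarrow0}\,[\varphi(e/\tau+y+d)-\varphi(e/\tau+y)]\le\varphi^\circ(d).$$
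Thus $\langle u,\Phi^1\rangle^\circ(d^1)\le\langle u,\Phi\rangle^\circ(d)$, and so $M(\Phi^1)\subseteq M(\Phi)$.

Take $F,J,\Psi$ from the induction hypothesis for $\Phi^1$. Then (1) holds. Given $\delta$, let $z^1,r^1$ satisfy (2) for $\Phi^1$. As $\tau\downarrow0$, the functions $\tau^{-1}\varphi_l(e+\tau\,\cdot)$ converge to $\varphi^1_l$ if $l\in I^1$, and to $-\infty$ if $l\notin I^1$. They have a common Lipschitz constant, so the convergence is uniform on the compact set $z^1+r^1B_F$. Since the inequalities in (2) are strict, they hold for $\Phi$ with $z=e+\tau z^1$ and $r=\tau r^1$ when $\tau$ is small. □

If $0\in\partial^+f_0(\bar x)$, the Fritz John conditions hold with $\lambda_0=1$ and $\nu=0$. The main theorem concerns the remaining case.

**Theorem 2.2.** *Let $\bar x$ be a local minimizer of (P). Suppose that (H) holds and $0\notin\partial^+f_0(\bar x)$, and let $\eta\in(0,1)$. Then there are $c>0$ and a continuum $\Gamma$ issuing from $\bar x$ with the following property. For every $x\in\Gamma^*$ one has $v(x)\ne0$, and there is $\lambda_0=\lambda_0(x)\ge0$ such that*
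$$0\in\partial^+L_{\lambda_0,\,v(x)}(\bar x),\tag{2.1}$$
$$f_i(x)_+\,f_i(\bar x)=0,\quad i=1,\dots,m,\tag{2.2}$$
$$f_0(x)\le f_0(\bar x)-c\|x-\bar x\|.\tag{2.3}$$
*Moreover, one of the following holds throughout $\Gamma^*$:*

*(A) $\lambda_0=0$ and $\|v(x)\|\le\eta\,[f_0(\bar x)-f_0(x)]$;*

*(N) $\lambda_0\ge c\|v(x)\|$ and $\lambda_0\,[f_0(\bar x)-f_0(x)]\ge(1-\eta)\|v(x)\|^2$.*

*Proof.* Fix a ball $U$ about $\bar x$ on which the data are continuous, the inactive inequalities remain strict, and no feasible point is better than $\bar x$. Put $g_0=f_0-f_0(\bar x)$. Let $g_1,\dots,g_N$ be the active $f_i$ together with all $h_j$ and all $-h_j$. For $x\in U$, (2.2) holds and
$$\sum_{l=1}^Ng_l(x)_+\,g_l=L_{0,v(x)},\qquad\sum_{l=1}^N(g_l(x)_+)^2=\|v(x)\|^2.\tag{2.4}$$
Let $\Phi=(g_l'(\bar x;\cdot))_{l=0}^N$, and take $F,J,\Psi$ from Lemma 2.3. Write vectors of $R^{1+N}$ as $u=(u_0,w)$, and let $e_0=(1,0)$.

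*Step 1. Constants.* Let $K\ge1$ be a Lipschitz constant of $\Psi$. By coercivity there is $\kappa\in(0,1]$ with $\|\Psi(y)_+\|\ge\kappa\|y\|$ on $F$. By Lemma 2.1, $e_0\notin M(\Phi)$. Compactness of the set of unit vectors of $M(\Phi)$ therefore gives $\beta\in(0,1]$ such that
$$\|w\|\ge\beta\|u\|\quad\text{for all }u=(u_0,w)\in M(\Phi).\tag{2.5}$$
Set
$$\varepsilon=\frac\kappa2,\qquad\gamma=\frac{\varepsilon}{2(1+K/\kappa)},\qquad\delta=\eta\beta^2\gamma,\qquad c_1=(1-\eta)\beta^2\gamma^2 .$$
Then $\delta\le\gamma\le\kappa/8$ and $\delta\le\eta$. Take $z,r$ from Lemma 2.3(2) for this $\delta$. For $y\in B_F$ and $t>0$ define
$$\xi(t,y)=\bar x+t(z+ry),\qquad G_l(t,y)=\frac{g_l(\xi(t,y))}{tr},\quad l=0,\dots,N.$$
By (H), $G(t,y)\to r^{-1}\Phi(z+ry)$ uniformly on $B_F$ as $t\downarrow0$. Hence there is $t_0>0$ such that, on $(0,t_0]\times B_F$,
$$\xi(t,y)\in U,\qquad\|G_J(t,y)-\Psi(y)\|<\delta,\qquad G_l(t,y)<-1\quad(l\notin J).\tag{2.6}$$

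*Step 2. A self-map of $B_F$.* Put
$$u=u(t,y)=(G(t,y)+\varepsilon e_0)_+ .$$
Up to normalization, this is the vector used with Ekeland's principle in [16]. By (2.6) it is supported in $J$.

Let $a(u)$ be the point of least norm in the set $\partial^+\langle u,\Psi\rangle(0)\subseteq F$, whose support function is $\langle u,\Psi\rangle^\circ$. Since
$$|\langle u,\Psi\rangle^\circ(d)-\langle u',\Psi\rangle^\circ(d)|\le K\|u-u'\|\,\|d\|,$$
this set depends continuously on $u$ in the Hausdorff metric, and so $a$ is continuous. By the projection inequality,
$$\langle u,\Psi\rangle^\circ(-a(u))=-\|a(u)\|^2.\tag{2.7}$$
Also, $a(u)=0$ if and only if $u\in M(\Psi)$. Define a continuous map $T:(0,t_0]\times B_F\to B_F$ by
$$T(t,y)=\frac{y-a(u)}{D},\qquad D=\max\{1,\|y-a(u)\|\}+\langle u,\Psi(y)\rangle_+ .$$

*Step 3. Every fixed point gives a multiplier.* Let $T(t,y)=y$, so that $(D-1)y=-a(u)$. We first show that
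$$\langle u,\Psi(y)\rangle\le0.\tag{2.8}$$
If $D=1$, this follows from the definition of $D$. If $D>1$, then $y=-a(u)/(D-1)$, and (2.7) gives $\langle u,\Psi(y)\rangle\le\langle u,\Psi\rangle^\circ(y)\le0$.

From (2.6) and (2.8),
$$\langle u,G\rangle\le\delta\|u\|,\qquad\|u\|^2=\langle u,G\rangle+\varepsilon u_0\le\delta\|u\|+\varepsilon u_0.\tag{2.9}$$
Thus $\|u\|\le\varepsilon+\delta\le1$, and
$$\kappa\|y\|\le\|\Psi(y)_+\|\le\|u\|+\delta\le\varepsilon+2\delta<\kappa.\tag{2.10}$$
So $\|y\|<1$. By (2.8), $D=\max\{1,\|y-a(u)\|\}$, and $D>1$ would force $\|y\|=\|T(t,y)\|=1$. Therefore $D=1$ and $a(u)=0$, which means that $u\in M(\Psi)\subseteq M(\Phi)$.

Put $x=\xi(t,y)$ and $\lambda_0=tr\,u_0$. By (2.4),
$$L'_{\lambda_0,v(x)}(\bar x;\cdot)=tr\,\langle u,\Phi\rangle,\qquad\|v(x)\|=tr\,\|w\|.$$
Lemma 2.1 now gives (2.1).

*Step 4. Estimates at a fixed point.* Recall that $f_0(\bar x)-f_0(x)=-tr\,G_0$.

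Case 1: $0\notin J$. Then $u_0=0$ and $-G_0>1\ge c_1$. By (2.9), $\|w\|\le\delta\le\eta$. Hence (A) holds.

Case 2: $0\in J$. By (2.6) and (2.10),
$$\varepsilon\le u_0-G_0\le\|u\|+K\|y\|+\delta\le(1+K/\kappa)(\|u\|+\delta).$$
Hence $\|u\|\ge2\gamma-\delta\ge\gamma$. Using (2.9) and (2.5), we get
$$u_0G_0+\|w\|^2=\langle u,G\rangle\le\delta\|u\|\le\eta\beta^2\|u\|^2\le\eta\|w\|^2 .$$
Consequently
$$u_0(-G_0)\ge(1-\eta)\|w\|^2\ge c_1>0 .$$
The numbers $u_0$ and $-G_0$ are thus positive, and their sum is $\varepsilon\le1$. So each of them is at least $c_1$. Since $\|w\|\le1$, (N) holds for every $c\le c_1$.

In both cases $f_0(x)\le f_0(\bar x)-c_1tr$. Since $\|x-\bar x\|\le t(\|z\|+r)$, (2.3) holds with $c=c_1r/(\|z\|+r)$. Also $x\ne\bar x$, and $v(x)\ne0$ by the choice of $U$.

*Step 5. The continuum.* Take $C$ from Lemma 2.2, extend $\xi$ continuously by $\xi(0,y)=\bar x$, and put $\Gamma=\xi(C)$. This is a continuum issuing from $\bar x$, and every point of $\Gamma^*$ comes from a fixed point with $t>0$. Which case occurs in Step 4 depends only on $J$. □

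**Corollary 2.1.** *Let $\bar x$ be a local minimizer of (P) and let (H) hold. There are $\bar\lambda_0\ge0$ and $\bar\nu=(\bar\lambda,\bar\mu)\in R^m_+\times R^p$, not both zero, with $\bar\lambda_if_i(\bar x)=0$ for $i\ge1$ and*
$$0\in\partial^+L_{\bar\lambda_0,\bar\nu}(\bar x)\subseteq\sum_{i=0}^m\bar\lambda_i\partial^+f_i(\bar x)+\sum_{j=1}^p\bar\mu_j\partial^+h_j(\bar x).$$
*If $0\notin\partial^+f_0(\bar x)$, then for every sufficiently small $s>0$ one can take $\bar\nu=v(x_s)$, where $f_0(x_s)=f_0(\bar x)-s$ and $\|x_s-\bar x\|=O(s)$.*

*Proof.* The case $0\in\partial^+f_0(\bar x)$ was noted above. Otherwise $f_0(\Gamma)$ is a nondegenerate interval with right end $f_0(\bar x)$. Apply (2.1)–(2.3) and Lemma 2.1. □

**Remark 2.1.** Normalize $(\lambda_0(x_s),v(x_s))$ and let $s\downarrow0$ along a suitable sequence. The limit $(\bar\lambda_0,\bar\nu)$ is a multiplier, $\bar\nu\ne0$ by (2.5), and $v(x_s)/\|v(x_s)\|\to\bar\nu/\|\bar\nu\|$. So the asymptotic violation conditions of [3] also hold under (H).

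If the Lagrangian is split into its terms, more freedom is available. The Demyanov sums may be replaced by any sublinear upper approximations, and the violations by any continuous weights with the same supports. The next lemma takes the place of Lemma 2.3. Its coefficients are the usual coordinates of a barycentric subdivision, familiar from nerve arguments in topology.

**Lemma 2.4.** *Let $V$ be a convex subset of a real normed space, and let $\sigma_0,\dots,\sigma_N$ be continuous sublinear functions. Put*
$$M=\Big\{u\in R_+^{1+N}\ \Big|\ \sum_lu_l\sigma_l\ge0\text{ on }V\Big\},$$
*and suppose that $W=R_+^{1+N}\setminus M$ is nonempty. There are a polytope $P\subseteq V$, a number $\delta>0$ and a continuous map $\rho:W\to P$ such that every $u\in W$ has an index $l$ with $u_l>0$ and $\sigma_l(\rho(u))\le-4\delta$.*

*Proof.* For each $u\in W$ some $d\in V$ satisfies $\sum_lu_l\sigma_l(d)<0$, and the same $d$ works for nearby $u$. A locally finite partition of unity and convexity give a continuous $d:W\to V$ with $\sum_lu_l\sigma_l(d(u))<0$. The continuous functions $b_l(u)=(-u_l\sigma_l(d(u)))_+$ have no common zero.

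Let $\mathcal S$ be the family of nonempty sets $S\subseteq\{0,\dots,N\}$ for which some $d_S\in V$ satisfies $\sigma_l(d_S)<0$ for all $l\in S$. Fix these finitely many points and let $P$ be their convex hull. Choose $\delta>0$ with $\sigma_l(d_S)\le-4\delta$ whenever $l\in S\in\mathcal S$. Define
$$\alpha_S(u)=\Big(\min_{l\in S}b_l(u)-\max_{l\notin S}b_l(u)\Big)_+,\qquad\rho(u)=\frac{\sum_{S\in\mathcal S}\alpha_S(u)\,d_S}{\sum_{S\in\mathcal S}\alpha_S(u)},$$
where a maximum over the empty set is $0$.

Let $S_0$ be the set of indices at which $b_l(u)$ is largest. The point $d(u)$ shows that $S_0\in\mathcal S$, and $\alpha_{S_0}(u)>0$. So $\rho$ is well defined and continuous. Every $S$ with $\alpha_S(u)>0$ contains $S_0$. For $l\in S_0$ we therefore have $u_l>0$ and, by convexity, $\sigma_l(\rho(u))\le-4\delta$. □

**Theorem 2.3.** *Let $Q$ be a convex subset of a real normed space. Let $g_0,\dots,g_N$ be continuous near $\bar x\in Q$ and vanish at $\bar x$, and let $\bar x$ be a local minimizer of $g_0$ on $\{x\in Q\mid g_l(x)\le0,\ l\ge1\}$. Let $\sigma_0,\dots,\sigma_N$ be continuous sublinear functions such that, for every polytope $P$ and every $l$,*
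$$\limsup_{t\downarrow0}\ \sup_{y\in P}\,[t^{-1}g_l(\bar x+ty)-\sigma_l(y)]\le0.\tag{2.11}$$
*Suppose that $\sigma_0$ takes a negative value on $Q-\bar x$. Let $\omega_1,\dots,\omega_N\ge0$ be any continuous functions near $\bar x$ such that $\omega_l(x)>0$ exactly when $g_l(x)>0$.*

*Then there are $c>0$ and a continuum $\Gamma\subseteq Q$ issuing from $\bar x$ such that every $x\in\Gamma^*$ satisfies $g_0(x)\le-c\|x-\bar x\|$, $\omega(x)\neq0$ and, for some $\lambda_0\ge0$,*
$$\lambda_0\sigma_0(y)+\sum_{l=1}^N\omega_l(x)\sigma_l(y)\ge0\quad\text{for all }y\in Q-\bar x.\tag{2.12}$$

*Proof.* Apply Lemma 2.4 with $V=Q-\bar x$. The set $M$ is a closed cone, and $e_0=(1,0)\notin M$. Choose $t_0\in(0,1]$ so small that, for $0<t\le t_0$ and $y\in P$, the point $x=\bar x+ty\in Q$ lies in the neighborhoods occurring in the hypotheses and satisfies $g_l(x)\le t(\sigma_l(y)+\delta)$ for all $l$. Put
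$$u_0=(g_0(x)+2\delta t)_+,\qquad u_l=(-g_0(x)-\delta t)_+\,\omega_l(x)\quad(l\ge1).$$
With $\theta=\min\{1,\operatorname{dist}(u,M)\}$, define
$$T(t,y)=(1-\theta)y+\theta\rho(u),$$
where $T(t,y)=y$ if $u\in M$. Since $P$ is bounded, $T$ is a continuous map into $P$.

Let $T(t,y)=y$. If $u\notin M$, then $y=\rho(u)$, so some $l$ has $u_l>0$ and $g_l(x)\le-3\delta t$. The latter inequality forces $u_l=0$, a contradiction. Hence $u\in M$.

If $g_0(x)\ge-\delta t$, then $u$ is a positive multiple of $e_0$, which is impossible. Thus $g_0(x)<-\delta t$, and division of $u$ by $-g_0(x)-\delta t$ gives (2.12). By local optimality, $\omega(x)\ne0$. It remains to take $c=\delta/\max_{y\in P}\|y\|$ and $\Gamma=\{\bar x+ty\mid(t,y)\in C\}$, with $C$ from Lemma 2.2. □

For locally Lipschitz functions, (2.11) holds with the Michel–Penot derivatives. Indeed, these majorize the upper Dini derivatives, and the difference quotients have a common Lipschitz constant. Writing each equality as two inequalities, we obtain Ioffe's rule [12], in the form of a sum of subdifferentials, with the violations as multipliers whenever $(1,0)$ is not already a multiplier. Another choice of the $\sigma_l$ is used in Section 4.

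## 3. On the Assumptions and the Sharpness of Theorem 2.2

**Proposition 3.1.** *Let $f$ be continuous and q.d. near $\bar x$, and let $\partial^+f$ be upper semi-continuous at $\bar x$. Then $f$ is Lipschitz near $\bar x$ and uniformly q.d. at $\bar x$.*

*Proof.* On some ball about $\bar x$ the sets $\partial^+f(x)$ are bounded by a constant $K$. By Lemma 2.1, $f'(x;d)\le K\|d\|$ there. The mean value inequality for continuous functions with right derivatives, applied on segments, shows that $f$ is $K$-Lipschitz on the ball. The difference quotients at $\bar x$ then have a common Lipschitz constant, so they converge uniformly on the unit sphere. □

Hence Corollary 2.1 contains [16, Theorem 2.3]. Assumption (H) is strictly weaker than the one made there. For example, $x^2\sin(x^{-2})$, extended by $0$, is continuous and uniformly q.d. at $0$, but is not Lipschitz near $0$.

In the following examples $\bar x=0$ is a minimizer.

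**Example 3.1.** *Neither uniformity nor continuity can be omitted from (H).* Let
$$f_0(x)=x_2-\frac{2x_1x_2^3}{x_1^2+x_2^4},\qquad f_0(0)=0,\qquad h_1(x)=x_1-x_2^2 .$$
The fraction is bounded in modulus by $|x_2|$, and all its directional derivatives at $0$ vanish. So the data are continuous and q.d. everywhere. The objective vanishes on the feasible set. However, $\partial^+f_0(0)=\{(0,1)\}$ and $\partial^+h_1(0)=\{(1,0)\}$, so there is no nonzero multiplier.

Next let $f_0(x)=x_2$, with $h_1(x)=x_1$ for $x_1\ne0$ and $h_1(0,x_2)=x_2^2$. Both functions are Fréchet differentiable at $0$, which is the only feasible point. Again there is no nonzero multiplier.

**Example 3.2.** *The condition $0\notin\partial^+f_0(\bar x)$ is needed, and the direction of the multiplier must be allowed to vary.* For $f_0(x)=-x^2$ and $h_1(x)=x$ on $R$, (2.1) forces $x=0$. For $f_0(x)=-x$, $h_1(x)=x$ and $h_2(x)=x+x^2$, no two of the vectors $v(x)$, $x>0$, are proportional.

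**Example 3.3.** *The continuum cannot be replaced by a path.* Let $\zeta(s)=s^2\sin(1/\sin(1/s))$ where this is defined, and $\zeta(s)=0$ elsewhere. Let $Z$ be the closure of $\{(\zeta(s),s)\mid s\in R\}$, and put
$$f_0(x)=-x_2,\qquad f_1(x)=\|x\|^2,\qquad h_1(x)=\operatorname{sign}(x_1-\zeta(x_2))\operatorname{dist}(x,Z).$$
At each discontinuity $s=1/(k\pi)$ of $\zeta$, the set $Z$ contains $[-s^2,s^2]\times\{s\}$. Hence the sign is locally constant off $Z$, and $h_1$ is continuous. Since $|\zeta(s)|\le s^2$, we have $h_1(x)=x_1+O(\|x\|^2)$. So (H) holds.

Conditions (2.1) and (2.3) force $x\in Z$ and $x_2>0$. A path in $Z$ from $0$ to such a point would have, for large $k$, a last time at which $x_2=1/(k\pi)$. The coordinate $x_1=\zeta(x_2)$ would have no right limit at that time. So no such path exists.

## 4. KKT Necessary Conditions

Because (2.1) is exact, only those abnormal multipliers that actually occur as violation vectors need to be excluded.

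**Definition 4.1.** Condition (CQ) holds at a feasible point $\bar x$ if, for all $x$ near $\bar x$,
$$0\in\partial^+L_{0,v(x)}(\bar x)\quad\Longrightarrow\quad v(x)=0 .$$

**Theorem 4.1.** *Let $\bar x$ be a local minimizer of (P) at which (H) and (CQ) hold. There is $\bar\nu=(\bar\lambda,\bar\mu)\in R_+^m\times R^p$ such that*
$$0\in\partial^+L_{1,\bar\nu}(\bar x),\qquad\bar\lambda_if_i(\bar x)=0,\quad i=1,\dots,m.\tag{4.1}$$
*If also $0\notin\partial^+f_0(\bar x)$ and $\eta\in(0,1)$, there are a continuum $\Gamma$ issuing from $\bar x$ and a bounded family $\nu(x)$, $x\in\Gamma^*$, of nonzero solutions of (4.1) such that $\nu(x)$ is a positive multiple of $v(x)$ and*
$$f_0(\bar x)-f_0(x)\ge(1-\eta)\|\nu(x)\|\,\|v(x)\| .$$

*Proof.* If $0\in\partial^+f_0(\bar x)$, take $\bar\nu=0$. Otherwise apply Theorem 2.2, choosing the ball $U$ in its proof inside the neighborhood given by (CQ). This excludes (A). By (N), the vectors $\nu(x)=v(x)/\lambda_0(x)$ have norm at most $1/c$ and satisfy the stated inequality. □

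**Remark 4.1.** If (CQ) fails, it fails along a sequence $x_k\to\bar x$ on which the signs of the components of $v(x_k)$ are constant. Any one of the vectors $v(x_k)$ is then a nonzero abnormal multiplier whose signs agree with all these violations. So quasinormality [11], [3], stated with Demyanov sums, implies (CQ).

For $C^1$ constraints, (CQ) also follows from the error bound $\operatorname{dist}(x,\text{feasible set})=O(\|v(x)\|)$, which is related in [1] to the relaxed quasinormality of [2]. Indeed, let $\nu=v(x)$ satisfy $\nabla L_{0,\nu}(\bar x)=0$, and let $z$ be a feasible point nearest to $x$. As $x\to\bar x$,
$$\|\nu\|^2\le L_{0,\nu}(x)-L_{0,\nu}(z)\le o(1)\,\|\nu\|\,\|x-z\|\le o(1)\,\|\nu\|^2,$$
so $\nu=0$ for $x$ near $\bar x$.

We turn to conditions involving individual elements of quasidifferentials. Fix $s_i\in\overline\partial f_i(\bar x)$ for $i\ge1$, and $a_j\in\underline\partial h_j(\bar x)$, $b_j\in\overline\partial h_j(\bar x)$. Following [8], put
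$$A_i=\underline\partial f_i(\bar x)+s_i,\qquad H_j^+=\underline\partial h_j(\bar x)+b_j,\qquad H_j^-=-a_j-\overline\partial h_j(\bar x).$$
For $\nu=(\lambda,\mu)$ with $\lambda\ge0$, let
$$\Delta(\nu)=\sum_{i=1}^m\lambda_iA_i+\sum_{j=1}^p\big[(\mu_j)_+H_j^++(-\mu_j)_+H_j^-\big].$$

**Theorem 4.2.** *Let $\bar x$ be a local minimizer of (P) and let (H) hold. Suppose that $0\notin\Delta(v(x))$ for all infeasible $x$ near $\bar x$. Then for every $s_0\in\overline\partial f_0(\bar x)$ there is $\bar\nu\in R_+^m\times R^p$ such that*
$$0\in\underline\partial f_0(\bar x)+s_0+\Delta(\bar\nu),\qquad\bar\lambda_if_i(\bar x)=0,\quad i=1,\dots,m .$$

*Proof.* Put $A_0=\underline\partial f_0(\bar x)+s_0$. If $0\in A_0$, take $\bar\nu=0$. Otherwise note that the support functions of $A_i$, $H_j^+$ and $H_j^-$ majorize the directional derivatives of $f_i$, $h_j$ and $-h_j$ at $\bar x$. By (H) they satisfy (2.11) for the functions $g_l$ in the proof of Theorem 2.2.

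Theorem 2.3 with $Q=R^n$ and $\omega_l=(g_l)_+$ gives infeasible points $x$ arbitrarily near $\bar x$ with $0\in\lambda_0A_0+\Delta(v(x))$. The assumption forces $\lambda_0>0$. Take $\bar\nu=v(x)/\lambda_0$. □

The qualification of Dolgopolik [8, Theorem 3.2] asks for vectors $d_0$ and $d_j^\pm$ with two properties:

- at $d_0$, the support functions of the active $A_i$ are negative, and those of all $H_k^\pm$ are nonpositive;
- at $d_j^+$ (respectively $d_j^-$), the support function of $H_j^+$ (respectively $H_j^-$) is negative, and those of $H_k^\pm$, $k\ne j$, are nonpositive.

It implies the assumption of Theorem 4.2. Indeed, let $\nu=v(x)$ with $x$ near $\bar x$, and suppose $0\in\Delta(\nu)$. Evaluating $\delta^*(\cdot\,|\,\Delta(\nu))\ge0$ at $d_0$ gives $\lambda=0$. Evaluating it at the $d_j^\pm$ then gives $\mu=0$. The converse implication fails, as the next example shows.

**Example 4.1.** Consider the origin in the problem
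$$\text{minimize } x_2\quad\text{subject to}\quad f_1(x)=|x_1|-x_1^2\le0,\quad h_1(x)=x_1=0 .$$
It is feasible and is not a local minimizer. For $\lambda_1\ge0$,
$$\partial^+L_{\lambda_0,(\lambda_1,\mu_1)}(0)=[\mu_1-\lambda_1,\ \mu_1+\lambda_1]\times\{\lambda_0\}.$$
This set is also the Clarke and the limiting subdifferential. Thus $(\lambda_0,\lambda_1,\mu_1)=(0,1,1)$ satisfies the Fritz John conditions of [12] and [16].

Along $x^k=(k^{-2},-k^{-1})$, $k\ge2$, the objective is negative, both constraints are violated, and $v(x^k)/\|v(x^k)\|\to(1,1)/\sqrt2$. So the asymptotic enhanced conditions hold as well, and quasinormality fails. The qualification of [8] fails because $f_1'(0;\cdot)\ge0$.

On the other hand, $f_1(x)_+<|h_1(x)|$ at every infeasible $x$ near $0$, so (2.1) holds at no such point. Theorem 2.2 therefore rejects the origin. Moreover, (CQ) holds, and so does the assumption of Theorem 4.2 with $A_1=[-1,1]\times\{0\}$ and $H_1^\pm=\{(\pm1,0)\}$.

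## 5. Fritz John Necessary Conditions of Multi-Objective Optimization

Let (PM) be the problem with objectives $F_1,\dots,F_q$ and the constraints of (P). A feasible point $\bar x$ is *locally weakly Pareto optimal* if no feasible $x$ near $\bar x$ satisfies $F_k(x)<F_k(\bar x)$ for all $k$.

**Theorem 5.1.** *Let $\bar x$ be locally weakly Pareto optimal for (PM), and let all the data be continuous near $\bar x$ and uniformly q.d. at $\bar x$. Then either $0\in\operatorname{co}\bigcup_k\partial^+F_k(\bar x)$, or there are $c>0$ and a continuum $\Gamma$ issuing from $\bar x$ with the following property. Every $x\in\Gamma^*$ satisfies $v(x)\ne0$, (2.2) and*
$$F_k(x)\le F_k(\bar x)-c\|x-\bar x\|,\quad k=1,\dots,q,$$
*and there are $\theta_1,\dots,\theta_q\ge0$, depending on $x$, such that*
$$0\in\sum_{k=1}^q\theta_k\,\partial^+F_k(\bar x)+\partial^+L_{0,v(x)}(\bar x).$$

*Proof.* Put $f_0=\max_k[F_k-F_k(\bar x)]$ and $\varphi_k=F_k'(\bar x;\cdot)$. Then $\bar x$ is a local minimizer of (P). A finite maximum of DS functions is DS, so (H) holds with $f_0'(\bar x;\cdot)=\max_k\varphi_k$. Since $(\max_k\varphi_k)^\circ\le\max_k\varphi_k^\circ$, Lemma 2.1 gives
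$$\partial^+f_0(\bar x)\subseteq\operatorname{co}\bigcup_k\partial^+F_k(\bar x).$$
If the right-hand side does not contain $0$, apply Theorem 2.2 and the inclusion
$$\partial^+L_{\lambda_0,v(x)}(\bar x)\subseteq\lambda_0\partial^+f_0(\bar x)+\partial^+L_{0,v(x)}(\bar x).\qquad\square$$

By Proposition 3.1 and Lemma 2.1, this contains [16, Theorem 5.1] for continuous data.
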